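\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tb}{\bar{\tau}}
\newcommand{\tl}{\tilde{\tau}}
\newcommand{\ts}{\tau^{\ast}}
\newcommand{\Qb}{\bar{Q}}
\newcommand{\Qh}{\hat{Q}}
\newcommand{\Qs}{Q^{\ast}}
\allowdisplaybreaks

\begin{document}

\title{Single Content Caching with Waiting and Holding Costs:
A Short Optimality Proof via One Balance Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the single content problem behind the Whittle index caching
policy of Koley and Singh. Requests and content updates are Poisson. The
cache pays a fixed cost per fetch and linear ageing, waiting and holding
costs. The holding cost is nonnegative and all other parameters are
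positive. Koley and Singh showed that a policy with two age thresholds and
one queue threshold minimizes the average cost. We give a short,
self-contained proof of their theorem. All the thresholds come from the root
of one increasing scalar function. This root gives an explicit relative cost
function for which the slack of every action in Bellman's equation is a sum
of nonnegative terms. One calculation covers all holding costs, without value
iteration or differential equations. It also gives a lower bound on the cost
over every finite horizon. Indexability and the Whittle indices follow from
the same scalar function.
\end{abstract}

\section{Introduction}
News pages, product listings and social media feeds change while their copies
sit in caches. A cache that receives a request for such a content must choose
between a possibly outdated copy and a costly fetch from the server. It may
also postpone the reply so that one fetch serves several users. When storage
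is scarce, it must further decide how long a copy deserves its place.

Koley and Singh~\cite{KS} model these choices as a restless bandit with one
arm per content. Whittle's relaxation~\cite{Whittle} replaces the capacity
constraint with a holding cost $C_h$ per unit time and leaves one Markov
decision process (MDP) for each content. The main theorem of their
paper~\cite[Theorem~2]{KS} solves this MDP for Poisson requests and updates,
linear costs and all $C_h\ge0$. Their indexability result and their Whittle
indices rest on it.

In this work, we give a simpler proof of that theorem. A fetch brings two
benefits: it clears a batch of waiting requests, and it supplies a copy for
later requests. Both can be valued explicitly in terms of a trial average
cost. We choose the trial cost at which the two values add up to the fetching
cost, and then check Bellman's equation by substitution.

\subsection{Related Work}
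The proof in~\cite{KS} starts from an unknown solution of Bellman's equation
and appeals to relative value iteration for its monotonicity. It separates
three cases by the order in which the action values cross, solves
differential equations in two of them, and then determines which holding
costs produce which case. Uniqueness of the thresholds takes another
argument, which draws on the analysis of the infinite capacity problem. The
same authors used the three case method earlier for the model without
waiting~\cite{KS0}. Their later work~\cite{KS1} concerns a different model,
with service denial and unreliable delivery. We know of no other proof
of~\cite[Theorem~2]{KS}.

Two special problems were solved before. Abolhassani et
al.~\cite[Theorem~2]{ATEY} find the optimal age threshold when there is no
waiting and no holding cost. Ross~\cite{Ross} solves the pure batching
problem. Koley and Singh point out the link with Ross's problem, and they
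check the queue threshold of the infinite capacity problem by substitution.
For a different, discrete state age of information model,
Ni\~no-Mora~\cite{NM} obtains threshold optimality and indexability together
from partial conservation laws.

The ideas behind our construction are classical. Subtracting a trial cost
rate and tuning it until a cycle breaks even is standard in replacement
theory; see Aven and Bergman~\cite{AB}. Valuing a stopping problem through
the positive parts of its one step gains belongs to the monotone case of Chow
and Robbins~\cite{CR}; see also~\cite{CI}. Passing from Bellman's equation to
optimality by a telescoping sum is a textbook argument~\cite{Bertsekas}. Our
proofs do not invoke any result of these works or of~\cite{KS}.

\subsection{Our Contribution}
The threshold policy, its defining equations and indexability are due to
Koley and Singh. For the model of Section~\ref{sec:model}, we contribute the
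following.
\begin{enumerate}
\item We reduce all the threshold equations to the single balance
equation~\eqref{eq:balance}. Existence and uniqueness then hold because its
left side is continuous and increasing.
\item We write down one relative cost function for all $C_h\ge0$ and read the
optimal actions from a table of nonnegative slacks. This proves the theorem
against all history dependent policies. It also shows that no policy has
expected cost below $\theta T-c_f$ by time $T$, where $\theta$ is the optimal
average cost and $c_f$ is the fetching cost (Theorem~\ref{thm:main}).
\item We recover indexability and the Whittle indices from the balance
equation (Theorem~\ref{thm:index}). We also check that nothing is lost by the
convention of evicting the copy whenever a request waits
(Proposition~\ref{prop:keep}).
\end{enumerate}
Appendix~\ref{app:main} contains the whole proof of the main theorem. The
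other appendices concern only the third item.

\section{System Model}\label{sec:model}
We use the single content MDP of~\cite[Section~IV-A]{KS}. Throughout,
$\beta,\lambda,c_a,c_f,c_w>0$, $0<p\le1$ and $C_h\ge0$. We write
\[
\mu=p\beta,\qquad \kappa=c_a\lambda,\qquad z^{\pm}=\max\{\pm z,0\},
\]
so that $z=z^+-z^-$. The letter $X$ denotes an exponential random variable
of rate $\beta$.

\paragraph*{Requests and updates}
The decision epochs are $t_0=0$ and the points $t_1<t_2<\cdots$ of a Poisson
process of rate $\beta$. Each point is, independently with probability $p$, a
request for the tagged content. The server updates this content at the points
of an independent, unobserved Poisson process of rate $\lambda$. Serving a
copy costs $c_a$ per missed update. Thus a copy of age $\tau$, i.e., one
fetched $\tau$ time units ago, has expected ageing cost $\kappa\tau$.

\paragraph*{States}
Let $b=1$ if the content is requested at the current epoch, and $b=0$
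otherwise. The state is $(0,\tau,1,b)$ if the cache holds a copy of age
$\tau\ge0$, in which case no earlier request is waiting. It is $(Q,0,b)$ if
there is no copy and $Q\in\mathbb{Z}_+$ earlier requests are waiting. These
states form the set $\mathcal S$.

\paragraph*{Actions}
Five actions are available in state $(0,\tau,1,1)$:
\begin{itemize}
\item[0:] serve the copy and keep it;
\item[1:] fetch, serve and keep the fresh copy;
\item[2:] let the request wait and keep no copy;
\item[3:] fetch, serve and keep no copy;
\item[4:] serve the copy and evict it.
\end{itemize}
Actions $1,2,3$ are available in $(Q,0,1)$, where a fetch serves all $Q+1$
requests. In $(0,\tau,1,0)$ the cache keeps the copy (action~$0$) or evicts
it (action~$2$). In $(Q,0,0)$ there is only a dummy action.

\paragraph*{Costs}
The single stage cost $c(s,a)$ is an immediate cost plus the expected running
cost until the next epoch. The immediate cost is $\kappa\tau$ for serving the
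copy, $c_f$ for a fetch, and zero otherwise. The running cost is $C_h/\beta$
if the action leaves a copy in the cache. It is $Qc_w/\beta$ if the action
leaves no copy and $Q$ waiting requests.

\subsection{The Average Cost Problem}
Let $A(T)=\max\{k:t_k\le T\}$. For a policy $\pi$, possibly randomized and
dependent on the observed history, let
\[
J_\pi(s,T)=\E_\pi\Bigg[\sum_{k=1}^{A(T)}c(s_k,a_k)\,\Bigg|\,s_0=s\Bigg].
\]
The aim is to minimize the long run value of $J_\pi(s,T)/T$. With $s'$
denoting the next state, Bellman's equation for a cost rate $\theta$ and a
relative cost function $h$ is
\begin{equation}\label{eq:bellman}
h(s)=\min_a\Big\{c(s,a)-\frac{\theta}{\beta}+\E[h(s')\mid s,a]\Big\}.
\end{equation}

\section{Optimal Policy with Holding Cost}

\begin{table*}[t]
\centering
\caption{The policy $\pi^\ast$ and its average cost}
\label{tab:policy}
\setlength\tabcolsep{4pt}
\begin{tabular}{|c|c|c|c|c|}
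\hline
Holding cost & $s=(0,\tau,1,1)$ & $s=(0,\tau,1,0)$ & $s=(Q,0,1)$ & $\theta$\\
\hline
$C_h=0$ &
$\begin{cases}0,&\tau\le\ts\\ 2,&\tau>\ts,\ \Qs>0\\
1,&\tau>\ts,\ \Qs=0\end{cases}$ &
$0$ &
$\begin{cases}2,&Q<\Qs\\ 1,&Q\ge\Qs\end{cases}$ &
$\mu\kappa\ts$\\
\hline
$0<C_h\le I$ &
$\begin{cases}0,&\tau\le\tb\\ 4,&\tb<\tau\le\tl\\
2,&\tau>\tl,\ \Qb>0\\ 1,&\tau>\tl,\ \Qb=0\end{cases}$ &
$\begin{cases}0,&\tau\le\tb\\ 2,&\tau>\tb\end{cases}$ &
$\begin{cases}2,&Q<\Qb\\ 1,&Q\ge\Qb\end{cases}$ &
$\mu\kappa\tl$\\
\hline
$C_h>I$ &
$\begin{cases}4,&\tau\le\tau^0\\ 2,&\tau>\tau^0,\ \Qh>0\\
3,&\tau>\tau^0,\ \Qh=0\end{cases}$ &
$2$ &
$\begin{cases}2,&Q<\Qh\\ 3,&Q\ge\Qh\end{cases}$ &
$\mu\kappa\tau^0=\dfrac{2\mu c_f+c_w\Qh(\Qh+1)}{2(\Qh+1)}$\\
\hline
\end{tabular}
\end{table*}

\subsection{Thresholds and optimal actions}
The next statement contains~\cite[Theorem~2]{KS}, together with the existence
and uniqueness of its thresholds.

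\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, the following hold.

$(a)$ Exactly one $\Qh\in\mathbb{Z}_+$ satisfies
\begin{equation}\label{eq:Qhat}
\Qh=\left\lfloor\frac{2\mu c_f+c_w\Qh(\Qh+1)}{2c_w(\Qh+1)}\right\rfloor.
\end{equation}
Set
\begin{align}
\tau^0&=\frac{2\mu c_f+c_w\Qh(\Qh+1)}{2\mu\kappa(\Qh+1)},\label{eq:tau0}\\
I&=\mu\kappa\tau^0-p\kappa\big(1-e^{-\beta\tau^0}\big).\nonumber
\end{align}
For $0\le C_h\le I$, exactly one triple $(\tb,\tl,\Qb)$ with
$0\le\tb\le\tl$ satisfies
\begin{align}
&\mu\kappa\Big(\tl\tb-\frac{\tb^2}{2}\Big)-C_h\tb+(\Qb+1)\kappa\tl\nonumber\\
&\hspace{2.6cm}-\frac{c_w\Qb(\Qb+1)}{2\mu}=c_f,\label{eq:s1}\\
&\beta(\tl-\tb)+e^{-\beta(\tl-\tb)}-1=\frac{C_h}{p\kappa},\label{eq:s2}\\
&\Qb=\lfloor\mu\kappa\tl/c_w\rfloor.\label{eq:s3}
\end{align}
For $C_h=0$ this triple is $(\ts,\ts,\Qs)$, where $(\ts,\Qs)$ is the only
pair $(\tau,Q)\in\mathbb{R}_+\times\mathbb{Z}_+$ with
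$Q=\lfloor\mu\kappa\tau/c_w\rfloor$ and
\begin{equation}\label{eq:star}
\mu\tau=\sqrt{(Q{+}1)^2+\frac{2\mu c_f+c_wQ(Q{+}1)}{\kappa}}-(Q{+}1).
\end{equation}

$(b)$ Let $\pi^\ast$ and $\theta$ be as in Table~\ref{tab:policy}. There is a
function $h$ such that $(\theta,h)$ solves~\eqref{eq:bellman} and $\pi^\ast$
attains the minimum in every state.

$(c)$ The policy $\pi^\ast$ is optimal. For every $s\in\mathcal S$, every
policy $\pi$ and every $T\ge0$,
\[
J_\pi(s,T)\ge\theta T-c_f,\quad\text{and}\quad
\lim_{T\to\infty}\frac{J_{\pi^\ast}(s,T)}{T}=\theta.
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}[Comparison with the original statement]
The statement in~\cite{KS} omits the factor $\lambda$ from~\eqref{eq:s3}.
This is a misprint, as the derivation there includes it. That derivation also
imposes $\tb\le\tl$, which we have made explicit. The original table has no
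entries for the cached states when $C_h>I$, and we have supplied them. It
lists both actions in state $(0,\tb,1,0)$, and our proof shows that both
attain the minimum.
\end{remark}

\subsection{The balance equation}\label{sec:balance}
We use two elementary functions. The first is $\phi(y)=\E(y-X)^+$. It
vanishes for $y\le0$, and
\[
\phi(y)=y-\frac{1-e^{-\beta y}}{\beta}\qquad(y\ge0)
\]
is an increasing bijection of $\mathbb{R}_+$. So we can define $d\ge0$ by
\begin{equation}\label{eq:d}
\mu\kappa\,\phi(d)=C_h.
\end{equation}
The second is defined for $x\ge0$. With
$q=q(x)=\lfloor\mu\kappa x/c_w\rfloor$, it is
\begin{equation}\label{eq:B}
B(x)=\sum_{j\ge0}\Big(\kappa x-\frac{jc_w}{\mu}\Big)^{+}
=(q{+}1)\kappa x-\frac{c_wq(q{+}1)}{2\mu}.
\end{equation}
The sum shows that $B$ is continuous and increases strictly from $0$ to
$\infty$. The \emph{balance equation} in the unknown $x\ge0$ is
\begin{equation}\label{eq:balance}
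B(x)+\int_0^{(x-d)^+}\big(\mu\kappa(x-t)-C_h\big)\,dt=c_f.
\end{equation}

\begin{remark}[Interpretation]
The following picture motivates~\eqref{eq:balance} but is not used in the
proofs. Let every request pay the cache a fee $\kappa x$. Holding $j$
requests until one more arrives costs $jc_w/\mu$ on average, so $B(x)$ is the
most that a batch can earn. A copy of age $t\le x$ earns at rate
$\mu\kappa(x-t)-C_h$, and it is worth keeping for one more epoch as long as
$t\le x-d$. The balance equation selects the fee at which the batch and the
copy together just pay for the fetch.
\end{remark}

\subsection{Waiting without eviction}
Action~$2$ ties waiting to eviction, a convention that Koley and Singh
motivate by~\cite[Proposition~1]{KS}. Our function $h$ justifies it directly.
Consider the \emph{enlarged model}, which also has the states $(Q,\tau,1,b)$
with $Q>0$. In $(Q,\tau,1,1)$ the cache may fetch, wait, or serve all $Q+1$
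requests from the copy at cost $(Q+1)\kappa\tau$. At every epoch it may keep
or evict its copy. Holding and waiting costs add.

\begin{proposition}\label{prop:keep}
In the enlarged model, every policy $\pi$ and every initial state $s$ satisfy
$\liminf_{T\to\infty}J_\pi(s,T)/T\ge\theta$.
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:keep}.
\end{IEEEproof}

\section{Indexability and Whittle Indices}
The balance equation also shows how the thresholds move with the holding
cost (compare~\cite[Lemma~3]{KS}).

\begin{lemma}\label{lem:mono}
As $C_h$ increases from $0$ to $I$, $\tb$ decreases strictly from $\ts$ to
$0$, $\tl$ increases strictly from $\ts$ to $\tau^0$, and $\Qb$ is
nondecreasing from $\Qs$ to $\Qh$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:mono}.
\end{IEEEproof}

\paragraph*{Passive states and indices}
Call $s\in\mathcal S$ \emph{passive} if $\pi^\ast(s)$ leaves no copy in the
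cache. The content is \emph{indexable} if passive states stay passive when
$C_h$ increases. The \emph{Whittle index} $W(s)$ is the infimum of the
$C_h\ge0$ at which $s$ is passive. Within $\mathcal S$, the caching policy
of~\cite{KS} needs the indices of $(0,\tau,1,0)$ and $(Q,0,1)$. We express
them through
\[
G(y,z)=B(y+z)+\frac{\mu\kappa y^2}{2}+p\kappa(1-e^{-\beta z})y,
\quad y,z\ge0.
\]
The next result corresponds to~\cite[Lemma~4 and Theorem~5]{KS} on
$\mathcal S$.

\begin{theorem}\label{thm:index}
In the model of Section~\ref{sec:model}, the content is indexable and has the
following indices.

$(a)$ $W(0,\tau,1,0)=0$ for $\tau\ge\ts$. For $\tau<\ts$ it equals
$\mu\kappa\phi(z)$, where $z$ is the unique root of $G(\tau,z)=c_f$.

$(b)$ $W(Q,0,1)$ is $0$ for $Q<\Qs$ and $I$ for $Q\ge\Qh$. Otherwise it
equals $\mu\kappa\phi(z)$, where $z\in[0,x]$ is the unique root of
$G(x-z,z)=c_f$ with $x=(Q+1)c_w/(\mu\kappa)$.
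\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:index}.
\end{IEEEproof}

\section{Conclusion}
We proved the single content theorem of Koley and Singh
(Theorem~\ref{thm:main}) from one scalar equation and one table of slacks.
The same equation gave indexability and the Whittle indices
(Theorem~\ref{thm:index}). We did not study the performance of the index
policy under a hard capacity constraint. It would be interesting to see
whether the batch and the copy can still be valued separately when deliveries
may fail, as they do in~\cite{KS1}.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use $\phi$, $d$, $q$ and $B$ from Section~\ref{sec:balance}.

\paragraph*{Step 1. The thresholds}
With $y=(x-d)^+$, the integral in~\eqref{eq:balance} is
\begin{equation}\label{eq:integral}
\mu\kappa\Big(xy-\frac{y^2}{2}\Big)-C_hy
=\frac{\mu\kappa y^2}{2}+p\kappa(1-e^{-\beta d})y,
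\end{equation}
where the equality uses~\eqref{eq:d}. Hence the left side
of~\eqref{eq:balance} is continuous and increases strictly from $0$ to
$\infty$. So~\eqref{eq:balance} has a unique root $\tilde x$, and
$\tilde x>0$.

By~\eqref{eq:B}, equations~\eqref{eq:Qhat} and~\eqref{eq:tau0} together are
equivalent to $\Qh=q(\tau^0)$ and $B(\tau^0)=c_f$. They therefore have
exactly one solution. We have $I=\mu\kappa\phi(\tau^0)$, and the left side
of~\eqref{eq:balance} equals $B(x)$ for $x\le d$. Thus
\[
C_h\le I\iff d\le\tau^0\iff B(d)\le c_f\iff d\le\tilde x,
\]
and $\tilde x=\tau^0$ when $C_h\ge I$.

For a triple with $0\le\tb\le\tl$, equation~\eqref{eq:s2} says $\tl-\tb=d$
and~\eqref{eq:s3} says $\Qb=q(\tl)$. Given these,~\eqref{eq:s1}
is~\eqref{eq:balance} at $x=\tl$. So for $C_h\le I$ the unique solution is
\begin{equation}\label{eq:thresholds}
\tl=\tilde x,\qquad \tb=\tilde x-d,\qquad \Qb=q(\tilde x).
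\end{equation}
If $C_h=0$, then $\tb=\tl$, and~\eqref{eq:s1} is a quadratic whose only
nonnegative root is given by~\eqref{eq:star}. This proves~$(a)$.

We adopt~\eqref{eq:thresholds} for $C_h>I$ too, where it gives $\tl=\tau^0$,
$\Qb=\Qh$ and $\tb<0$. Then $\theta=\mu\kappa\tl$ in every row of
Table~\ref{tab:policy}.

\paragraph*{Step 2. The values of a batch and of a copy}
For $j\in\mathbb{Z}_+$ and $\tau\ge0$, define
\begin{gather*}
u_j=\frac{\theta-jc_w}{\mu},\qquad
v(\tau)=u_0-\kappa\tau=\kappa(\tl-\tau),\\
f(\tau)=\mu v(\tau)^+-C_h,\qquad
V(\tau)=\int_\tau^{\max\{\tau,\tb\}}f(t)\,dt.
\end{gather*}
In this notation the balance equation reads
\begin{equation}\label{eq:split}
c_f=\sum_{j\ge0}u_j^++V(0).
\end{equation}
For $t\le\tb$ we have $f(t)\ge\mu\kappa(d-\phi(d))\ge0$. Hence
$0\le V(\tau)\le V(0)$. Next let
\begin{align*}
r(\tau)=\frac{\E f(\tau+X)}{\beta}
&=\int_\tau^\infty e^{-\beta(t-\tau)}f(t)\,dt\\
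&=p\kappa\big(\phi(\tl-\tau)-\phi(d)\big).
\end{align*}
The last form shows that $r(\tau)\ge0$ for $\tau\le\tb$ and $r(\tau)\le0$ for
$\tau\ge\tb$. It also shows that $r\ge0$ everywhere if $C_h=0$. We claim that
\begin{equation}\label{eq:V}
V(\tau)-\E V(\tau+X)=r(\tau)^+.
\end{equation}
For $\tau>\tb$ both sides vanish. For $0\le\tau\le\tb$, since
$\Pr(\tau+X>t)=e^{-\beta(t-\tau)}$ for $t\ge\tau$ and $r(\tb)=0$, the left
side is
\[
\int_\tau^{\tb}e^{-\beta(t-\tau)}f(t)\,dt
=r(\tau)-e^{-\beta(\tb-\tau)}r(\tb)=r(\tau).
\]

\paragraph*{Step 3. Bellman's equation}
Define
\begin{equation}\label{eq:h}
\begin{aligned}
h(Q,0,1)&=\textstyle\sum_{j=0}^{Q}u_j^+,\\
h(Q,0,0)&=h(Q,0,1)-u_Q,\\
h(0,\tau,1,b)&=h(0,0,b)-b\,v(\tau)^+-V(\tau).
\end{aligned}
\end{equation}
In particular, $h(0,0,0)=0$ and $h(0,0,1)=u_0$. The \emph{slack} of action
$a$ in state $s$ is
\begin{equation}\label{eq:slack}
\Delta(s,a)=c(s,a)-\frac{\theta}{\beta}+\E[h(s')\mid s,a]-h(s).
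\end{equation}
To compute it, we first evaluate the running cost minus $\theta/\beta$ plus
$\E[h(s')\mid s,a]$. Note that $pu_Q=(\theta-Qc_w)/\beta$. If the action
leaves no copy and $Q$ waiting requests, we get
\begin{equation}\label{eq:cont0}
\frac{Qc_w-\theta}{\beta}+h(Q,0,0)+pu_Q=h(Q,0,0).
\end{equation}
If it leaves a copy of age $\tau$, we get, by~\eqref{eq:V},
\begin{align}
&\frac{C_h-\theta}{\beta}+pu_0-p\,\E\big[v(\tau+X)^+\big]-\E V(\tau+X)
\nonumber\\
&\qquad=-r(\tau)-\E V(\tau+X)=r(\tau)^--V(\tau).\label{eq:cont1}
\end{align}
It remains to add the immediate cost and subtract $h(s)$. Put
$R_Q=\sum_{j>Q}u_j^+$. By~\eqref{eq:split} and~\eqref{eq:h},
\begin{align*}
c_f-h(Q,0,1)&=R_Q+V(0),\\
h(Q+1,0,0)-h(Q,0,1)&=u_{Q+1}^-,\\
\kappa\tau-h(0,\tau,1,1)&=v(\tau)^-+V(\tau).
\end{align*}
We obtain the following complete list of slacks. The last row holds because
actions $1,2,3$ have the same costs and transitions in $(0,\tau,1,1)$ as in
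$(0,0,1)$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{|c|c|l|}
\hline
s & a & \Delta(s,a)\\
\hline
(Q,0,0) & \text{dummy} & 0\\
\hline
 & 1 & R_Q+r(0)^-\\
(Q,0,1) & 2 & u_{Q+1}^-\\
 & 3 & R_Q+V(0)\\
\hline
(0,\tau,1,0) & 0 & r(\tau)^-\\
 & 2 & V(\tau)\\
\hline
 & 0 & v(\tau)^-+r(\tau)^-\\
(0,\tau,1,1) & 4 & v(\tau)^-+V(\tau)\\
 & 1,2,3 & v(\tau)^++V(\tau)+\Delta((0,0,1),a)\\
\hline
\end{array}
\]
Every term is nonnegative. Moreover,
\begin{itemize}
\item $u_{Q+1}^-=0$ for $Q<\Qb$, and $R_Q=0$ for $Q\ge\Qb$;
\item $v(\tau)^-=0$ for $\tau\le\tl$, and $v(\tau)^+=0$ for $\tau\ge\tl$;
\item $r(\tau)^-=0$ if $\tau\le\tb$ or $C_h=0$, and $V(\tau)=0$ for
$\tau\ge\tb$;
\item in particular, $r(0)^-=0$ if $C_h\le I$, and $V(0)=0$ if $C_h>I$.
\end{itemize}
Since $\tb\le\tl$, every action prescribed in Table~\ref{tab:policy} has zero
slack. This proves~$(b)$.

\paragraph*{Step 4. Optimality}
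Fix a policy $\pi$, and write $n=A(T)$ and $\Delta_k=\Delta(s_k,a_k)$. The
event $\{k\le n\}=\{t_k\le T\}$ is known at epoch $k$. Multiply
\eqref{eq:slack} at epoch $k$ by its indicator, take expectations and sum
over $k\ge1$. As $\E n=\beta T$, we get
\begin{equation}\label{eq:telescope}
J_\pi(s,T)=\theta T+\E\Big[h(s_1)-h(s_{n+1})+\sum_{k=1}^n\Delta_k\Big].
\end{equation}
The sums involving $h$ converge absolutely. Indeed, the queue grows by at
most one per epoch, so $|h(s_k)|\le K(1+k)$ for a constant $K$, and
$\E n^2<\infty$.

By~\eqref{eq:split} and~\eqref{eq:h},
\[
-V(0)\le h\le c_f-V(0),
\]
with one exception: for $Q\ge1$, the value
$h(Q,0,0)=\sum_{j<Q}u_j^++u_Q^-$ may exceed the upper bound by at most
$u_Q^-$. But such a state can be entered from a different state only by
action~$2$, with slack at least $u_Q^-$. So if $s_{n+1}=(Q,0,0)$ with
$Q\ge1$, then either $s_1=s_{n+1}$ or $\sum_{k=1}^n\Delta_k\ge u_Q^-$. In all
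cases the bracket in~\eqref{eq:telescope} is at least $-c_f$, and so
$J_\pi(s,T)\ge\theta T-c_f$.

Under $\pi^\ast$ all slacks vanish, and the queue never exceeds the larger of
$\Qb$ and its initial length. The bracket is then bounded uniformly in $T$,
so $J_{\pi^\ast}(s,T)/T\to\theta$. This proves~$(c)$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:keep}}\label{app:keep}
Extend~\eqref{eq:h} by
\[
h(Q,\tau,1,b)=h(Q,0,b)-b\,v(\tau)^+-V(\tau).
\]
For an action that leaves $Q$ waiting requests and a copy of age $\tau$, the
calculation in~\eqref{eq:cont0} and~\eqref{eq:cont1} gives
$h(Q,0,0)+r(\tau)^--V(\tau)$. Evicting the copy gives $h(Q,0,0)$. Both are at
least $h(Q,0,0)-V(\tau)$. Hence the slacks in $(Q,\tau,1,0)$ are nonnegative.
In $(Q,\tau,1,1)$, a fetch has nonnegative slack, and waiting has slack at
least $u_{Q+1}^-+v(\tau)^+$. Since $h(Q,0,1)\le(Q+1)u_0$, serving the copy
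has slack at least
\[
(Q+1)\kappa\tau-h(Q,0,1)+v(\tau)^+\ge-Q\,v(\tau)^+.
\]
Charge $v(\tau)^+$ of this deficit to each of the $Q$ earlier requests just
served. No request is charged twice. A fetch empties the queue, so a charged
request that arrived at an epoch $k\ge1$ found the same copy, at some age
$\tau'\le\tau$. The term $v(\tau')^+\ge v(\tau)^+$ in its waiting slack
covers the charge. If $Q_0$ is the initial queue length, at most $Q_0+1$
requests arrived before epoch~$1$, and each is charged at most $u_0$.

Now let $Q$ be the queue length in $s_{n+1}$, so that
$h(s_{n+1})\le c_f+u_Q^-$. Either $Q\le Q_0+1$, or a waiting action at one of
the epochs $1,\dots,n$ contributed the term $u_Q^-$, which we have not yet
used. Also $h(s_1)\ge-V(0)$. Identity~\eqref{eq:telescope} holds as before,
and its bracket is thus bounded below by a constant independent
of~$T$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:mono}}\label{app:mono}
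The values at $C_h=0$ and $C_h=I$ follow from Step~1 of
Appendix~\ref{app:main}. By~\eqref{eq:integral}, the balance equation for
$C_h\le I$ is $G(\tb,d)=c_f$. The function $G$ increases strictly in each
argument, and $d$ increases strictly with $C_h$. So $\tb$ decreases strictly.
In particular, $\tl>d$ for $C_h<I$.

For fixed $x>d$, raising $C_h$ strictly lowers the integral
in~\eqref{eq:balance}, because the interval shrinks and the nonnegative
integrand falls. Hence the root $\tl$ increases strictly on $[0,I]$, and
$\Qb=q(\tl)$ is nondecreasing.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:index}}\label{app:index}
The states $(Q,0,0)$ are always passive, and all states are passive for
$C_h>I$. For $C_h\le I$, Table~\ref{tab:policy} shows that
\begin{itemize}
\item $(0,\tau,1,0)$ is passive exactly when $C_h>0$ and $\tau>\tb$;
\item $(Q,0,1)$ is passive exactly when $Q<\Qb$;
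\item $(0,\tau,1,1)$ is passive exactly when $\tau>\tb$ and at least one of
$\tau\le\tl$ and $\Qb>0$ holds.
\end{itemize}
By Lemma~\ref{lem:mono}, each condition persists as $C_h$ increases. This
gives indexability, and also the indices for $\tau\ge\ts$, for $Q<\Qs$ and
for $Q\ge\Qh$.

If $\tau<\ts$, then $G(\tau,0)<c_f\le G(\tau,\tau^0)$. As $G$ is continuous
and strictly increasing, $G(\tau,z)=c_f$ has a unique root, which lies in
$(0,\tau^0]$. At $C_h=\mu\kappa\phi(z)$ we have $d=z$ and hence $\tb=\tau$.
Since $\tb$ decreases strictly, this holding cost is the index.

If $\Qs\le Q<\Qh$, then $\ts<x\le\tau^0$, so $G(x,0)>c_f\ge G(0,x)$. Hence
$G(x-z,z)=c_f$ has a root $z\in[0,x]$. For any such root,
$C_h=\mu\kappa\phi(z)\le I$ gives $\tl=x$. Since $\tl$ increases strictly,
the root is unique. Finally, $Q<\Qb$ is equivalent to $\tl\ge x$, so this
holding cost is the index.\hfill$\blacksquare$

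\end{document}
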